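# Generic Identification of Multilayer Quasi-geostrophic Currents from Local Records of Sea Surface Height

Claude

*Autonomous unpublished manuscript*

## Abstract

Reconstructions of subsurface currents from satellite data usually take their vertical structure from a reanalysis or a closure assumption. We ask whether the surface record itself contains this information. Consider the fully nonlinear quasi-geostrophic model on the β-plane, with any finite number $N$ of layers and a known viscosity, possibly zero. We prove that the current in every layer is a rational function of finitely many space-time derivatives of the sea surface height at the same point. So are the stratification and drag coefficients and the gradients of the topography and of a steady wind forcing. The formulas hold for all smooth solutions wherever a common denominator is nonzero. Without viscosity, derivatives up to order $9N+18$ suffice, order $2N-1$ is necessary, and three more orders remove any smooth steady bias in the data. The denominator is initially nonzero almost everywhere, for almost all values of the unknown coefficients and almost every smooth periodic state under any Gaussian law of full support. For these states, $n$ noisy height measurements on an arbitrarily small patch and time window estimate the initial currents of all layers beneath the patch, uniformly, at the rate $n^{-1/2+\varepsilon}$.

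**Keywords:** bias correction, differential algebra, identifiability, quasi-geostrophic model, satellite altimetry.

## 1 Introduction

Satellite altimeters observe the surface of an ocean eddy, while its transport and the drift of a glider inside it depend on the currents below. Direct measurements at depth are scarce. It is therefore important to know how much of the three-dimensional flow is determined by the surface alone.

The present study is motivated by Su et al. (2026), who reconstructed the currents of a Kuroshio Extension eddy to steer a glider network. They corrected the satellite bias with drifting buoys and then regressed the interior currents on simultaneous surface fields. Their regression has a residual, even under the Gaussian prior of their Proposition 1. It is learned from a reanalysis and is assumed to transfer to the real ocean. This raises the question of whether the residual, the reanalysis and the buoys are unavoidable in principle.

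Much work has addressed the reconstruction itself. Wang et al. (2013) close the problem by retaining two interior vertical modes. Manucharyan et al. (2021) and Asefi et al. (2026) learn the surface-to-interior map from training data. For linear Rossby waves, time dependence is known to help, since different vertical modes have different frequencies (Webb and Moore, 1986; Hochet et al., 2015). That argument uses a fixed dispersion relation, which a nonlinear eddy does not have. The closest rigorous nonlinear result that we know is due to Chueshov et al. (2001). It shows that the top layer of a viscous two-layer model determines the flow asymptotically in time, under conditions such as strong bottom friction.

Identifiability can also be studied by differential algebra (Diop and Fliess, 1991). Byrne et al. (2024) give elimination algorithms that test the identifiability of constant parameters in a given system of partial differential equations. Such a computation treats one system at a time and cannot cover arbitrary $N$. Algebraic genericity also need not imply genericity among solutions with prescribed boundary conditions.

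This paper makes two main contributions. First, we prove that the surface height of the $N$-layer quasi-geostrophic model with known viscosity generically determines all its currents through local rational formulas. No smallness, strong dissipation or long observation time is required, and the stratification, topography and steady wind forcing may be unknown. In the inviscid case the necessary number of derivatives grows exactly linearly in $N$, and steady biases can be eliminated. Second, we show that the formulas apply to almost every smooth periodic Gaussian state and give estimators with a nearly parametric rate. The proofs use the module of differentials of Johnson (1969) and standard properties of characteristic varieties.

Section 2 describes the model and the data. Section 3 states the inversion formulas, and Section 4 gives their statistical consequences. Section 5 discusses the limitations. Complete proofs are in the Supplementary Material (SM), which follows the references.

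## 2 Identification problem, physical model and data

### 2.1 Layered quasi-geostrophic model

Number the layers $j=1,\dots,N$ from the top, with $N\ge2$. Let $\psi_j(t,x,y)$ be the stream function of layer $j$. Its current and material derivative are

$$u_j=(-\partial_y\psi_j,\ \partial_x\psi_j),\qquad D_j=\partial_t+u_j\cdot\nabla .$$

With $\psi_0=\psi_{N+1}=0$, the potential vorticities and their evolution are (Vallis, 2017)

$$q_j=\Delta\psi_j+a_j(\psi_{j-1}-\psi_j)+b_j(\psi_{j+1}-\psi_j)+\beta y+h_j, \tag{2.1}$$

$$D_jq_j+r_j\Delta\psi_j-\nu\Delta^2\psi_j=s_j. \tag{2.2}$$

The constants $a_j,b_j\ge0$ describe the stratification, $r_j\ge0$ is a drag coefficient and $\nu\ge0$ is the viscosity. We assume throughout that $\beta\ne0$ and that $b_j>0$ for $j<N$. The usual rigid-lid model has $a_1=b_N=0$. The scaled topography is $h_N=h(x,y)$ and the steady wind forcing is $s_1=s(x,y)$. All other $h_j$ and $s_j$ vanish.

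A *model class* is specified as follows. The values of $N$ and $\nu$ are fixed. Each of the constants $a_j,b_j,r_j,\beta$ is either fixed or declared unknown. Each of the fields $h,s$ is either zero or declared unknown. A *solution in the class* is a $C^\infty$ solution of (2.1)–(2.2) on some space-time box, for some admissible constants and smooth fields. No boundary condition is imposed.

The *targets* are the components of $u_1,\dots,u_N$, the constants $a_j,b_j,r_j,\beta$, and the components of $\nabla h$ and $\nabla s$.

### 2.2 Surface data

By geostrophic balance, the sea surface height is a known multiple of $\psi_1$. The altimeter reports $\psi_1+\zeta$, where $\zeta$ is an unknown smooth bias. We assume $\Lambda\zeta=0$ for a known nonzero differential operator $\Lambda$ of order $\ell$ with real constant coefficients. The record then determines

$$\eta=\Lambda\psi_1. \tag{2.3}$$

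The choice $\Lambda=1$ describes unbiased data. The choice $\Lambda=\partial_t$ allows any steady bias, such as an error in the geoid. The choice $\Lambda=\partial_x^3$ allows a bias that is quadratic in position with time-varying coefficients.

A single surface map cannot determine the interior, because the initial states of the layers can be prescribed independently. A whole record can also fail. For $h=s=0$, the uniform flows $\psi_j=-U_jy$ solve (2.2) for arbitrary constants $U_j$, and the surface reveals only $U_1$. Any positive result must therefore exclude some flows. We consider three questions.

- **Q1.** Does a local surface record generically determine the interior currents, even when the stratification is unknown?
- **Q2.** How many derivatives are needed, and can a bias be removed without in situ data?
- **Q3.** Do the answers apply to random ocean states observed with noise?

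## 3 Local inversion formulas for interior currents

A *surface polynomial of order $k$* is a real polynomial in the derivatives $\partial^\alpha\eta$, $|\alpha|\le k$, taken in $(t,x,y)$. It is *nontrivial* if it does not vanish identically on the solutions in the class.

### 3.1 Inversion for any known viscosity

The following theorem answers Q1.

**Theorem 1.** *Fix a model class, with any $N\ge2$ and $\nu\ge0$, and let $\Lambda=1$. There are an integer $k$, a nontrivial surface polynomial $P$ of order $k$, and for each target $f$ a surface polynomial $Q_f$ of order $k$, such that*

$$P[\eta]\,f=Q_f[\eta] \tag{3.1}$$

*at every point of every solution in the class.*

The polynomials depend only on the class, and not on its unknown constants or fields. Two solutions with the same surface height thus have the same targets wherever $P[\eta]\ne0$. They need not be close to each other or satisfy the same boundary conditions.

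### 3.2 Order of inversion and bias removal without viscosity

For $\nu=0$ we also answer Q2.

**Theorem 2.** *Fix a model class with $\nu=0$.*

*(a) For every nonzero $\Lambda$ of order $\ell$, the conclusion of Theorem 1 holds with $k=9N+3\ell+18$.*

*(b) Let $\Lambda=1$. If an identity (3.1) of order $k$ with nontrivial $P$ holds for a component $f$ of $u_j$, then $k\ge2j-1$.*

For unbiased data, the least order that recovers the whole water column therefore lies between $2N-1$ and $9N+18$. With $\Lambda=\partial_t$, part (a) shows that the time variation of sea level generically determines the absolute currents, including the one at the surface.

The mechanism is a Doppler effect. A dimension count shows that $\eta$ satisfies a closed partial differential equation. A fine-scale potential vorticity anomaly in layer $j$ travels at velocity $u_j$ and leaves a trace at the surface. We prove that, accordingly, the principal symbol of the closed equation is divisible by

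$$\prod_{j=1}^N(\tau+u_j\cdot\xi),$$

where $\tau$ and $\xi$ are dual to time and position. The deep currents are thus obtained from the roots of a polynomial computed from surface data. The nearest-neighbour coupling in (2.1) then assigns the roots to the layers (Section S2).

Viscosity removes these factors from the principal symbol, so a different argument is needed. A change of $\psi_{j+1}$ that is invisible from above must be a passive tracer of layer $j$. We show that a generic viscous flow admits no nonconstant tracer compatible with the remaining equations (Section S3).

## 4 Statistical recovery from noisy surface data

To answer Q3, we let the true flow be periodic. Let $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$. A *state* consists of the initial stream functions and the unknown fields, all smooth with mean zero on $\mathbb T^2$. The states form a Fréchet space $\mathcal X$. By the classical energy method, each state generates a smooth mean-zero solution on some interval $[0,T]$.

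Let $\Pi$ be a Gaussian measure on $\mathcal X$ with full support. For example, the vertical modes and unknown fields may be independent stationary Gaussian fields with positive, rapidly decreasing spectra. Let $\mathcal O\subset\mathbb T^2$ be a closed square. Both $\mathcal O$ and $T>0$ may be arbitrarily small. We observe

$$Y_i=\psi_1(Z_i)+\zeta(Z_i)+\epsilon_i,\qquad i=1,\dots,n. \tag{4.1}$$

The $Z_i$ are independent and uniform on $[0,T]\times\mathcal O$. The errors are independent of the $Z_i$ and are i.i.d. with mean zero and finite variance.

**Theorem 3.** *Fix a model class and suppose that $\Lambda=1$ or $\nu=0$. Let $P$ be as in Theorem 1 or 2(a). Outside a proper algebraic set of values of the unknown constants, and for every $\Pi$ as above, $\Pi$-almost every state has the following properties.*

*(a) There is $\kappa>0$, depending only on the class and $P$, such that $\int_{\mathbb T^2}|P[\eta](0,x,y)|^{-\kappa}\,dx\,dy<\infty$.*

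*(b) Every solution in the class that has the same $\eta$ on $[0,T]\times\mathcal O$ has the same targets on $\{0\}\times\mathcal O$.*

*(c) For every $\varepsilon>0$ and every target $f$, an estimator $\hat f_n$ based on (4.1) satisfies*

$$\sup_{\mathcal O}|\hat f_n-f(0,\cdot)|=O_p(n^{-1/2+\varepsilon}).$$

*The estimator does not use $\Pi$, the bias, or the unknown constants and fields. If all constants are known, none of their admissible values is excluded.*

The estimator first smooths the data, which gives plug-in estimates $\hat P$ and $\hat Q_f$ at time zero. To avoid dividing by small values of $\hat P$, it then approximately minimizes

$$\|\hat Pv-\hat Q_f\|_{L^\infty(\mathcal O)}+\rho_n\|v\|_{C^M(\mathcal O)} \tag{4.2}$$

over $v$. The tuning parameters $\rho_n$ and $M$ are given in Section S5.

Theorem 3 also bears on the covariate-shift assumption of Su et al. (2026). In its setting, the regression of the initial interior currents on the noiseless surface record has zero residual. The regression function is $Q_f/P$ for every admissible $\Pi$. Within the model class, covariate shift therefore holds exactly once the surface map is replaced by a short record.

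## 5 Discussion

In layered quasi-geostrophic dynamics, a short local surface record generically contains the full vertical structure of the currents. Training data are not needed for identification. In the inviscid model, buoys are not needed to remove a steady bias either.

These are statements about identification and asymptotic rates. We have not computed the polynomials, the order in the viscous case is not explicit, and the constants in Theorem 3(c) may be very large. Reanalyses and buoys can remain valuable at realistic resolutions. Our results do not cover continuous stratification, unknown viscosity, unsteady forcing, or biased data with positive viscosity. Theorem 2(b) shows that inviscid formulas of bounded order cannot persist as $N\to\infty$, which suggests that continuous stratification needs a different approach.

---

# Supplementary Material

We write $(\partial_0,\partial_1,\partial_2)=(\partial_t,\partial_x,\partial_y)$, with symbols $(\tau,\xi_1,\xi_2)$. The expression $|\xi|^2$ always means the polynomial $\xi_1^2+\xi_2^2$. The symbol of $D_j$ is $p_j=\tau+u_j\cdot\xi$.

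## S1 The generic solution and its linearization

### S1.1 Free derivatives

Let $E_j$ be the left side of (2.2) minus its right side. Let $\mathfrak r$ be the real polynomial ring in the unknown constants and in indeterminates for the spatial derivatives, of all orders $\ge0$, of the unknown fields. Set $\partial_t=0$ on $\mathfrak r$, and let $\mathbf k$ be its fraction field.

Adjoin indeterminates $\partial^\alpha\psi_j$ to $\mathfrak r$ and divide by the ideal generated by all $\partial^\alpha E_j$. Call the resulting differential ring $\mathcal A$. Evaluating a solution at a point gives a ring homomorphism $\mathcal A\to\mathbb R$. Hence identities in $\mathcal A$ hold for all solutions in the class.

Let $\mathcal T$ be the set of $\partial^\alpha\psi_j$ with $\partial^\alpha$ not divisible by $\partial_t\partial_y^2$. Let $\mathcal Y$ be the set of those with $\partial^\alpha$ not divisible by $\partial_y^4$. The *free derivatives* are the elements of $\mathcal T$ if $\nu=0$, and of $\mathcal Y$ if $\nu>0$.

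**Lemma S1.** *The ring $\mathcal A$ is the polynomial ring $\mathfrak r[\mathcal T]$. If $\nu>0$, it is also the polynomial ring $\mathfrak r[\mathcal Y]$. Each $\partial^\alpha\psi_j$ is a polynomial in the constants, the free derivatives of order at most $|\alpha|$, and the derivatives of $h,s$ of order at most $|\alpha|-2$.*

*Proof.* Order multi-indices lexicographically with priority $t,y,x$. This is a well-ordering. The polynomial $\partial^\alpha E_j$ equals $\partial^\alpha\partial_t\partial_y^2\psi_j$ plus a polynomial in derivatives with smaller multi-indices. Each indeterminate outside $\mathcal T$ leads exactly one such polynomial. Replacing it by that polynomial is a triangular, hence invertible, change of variables. Thus $\mathcal A=\mathfrak r[\mathcal T]$.

For $\nu>0$, give $y$ first priority and use the leading term $-\nu\partial^\alpha\partial_y^4\psi_j$. In the ordering that defines the free derivatives, the leading term has maximal total order. Induction then gives the last assertion. ∎

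Let $K$ be the fraction field of $\mathcal A$ and $\mathbb F$ its algebraic closure. The derivations extend uniquely to $\mathbb F$. Put

$$L_k=\mathbb R(\partial^\alpha\eta:|\alpha|\le k)\subset K,\qquad L=\bigcup_kL_k .$$

If all targets lie in $L_k$, clearing denominators gives (3.1) with $P\ne0$ in $\mathcal A$. Lemma S9 shows that such a $P$ is nontrivial. For Theorems 1 and 2(a), it therefore suffices to prove that the targets lie in $L$ and in $L_{9N+3\ell+18}$, respectively.

### S1.2 Differentials and characteristic varieties

Let $\Omega$ be the space of Kähler differentials of $\mathbb F$ over $\mathbf k$. It has the $\mathbb F$-basis $\{dz:z\text{ free}\}$, and $df=\sum_z(\partial f/\partial z)\,dz$. By the Jacobian criterion, $df$ lies in the span of a family $\{df_i\}$ exactly when $f$ is algebraic over $\mathbf k(\{f_i\})$.

The rule $\partial_\mu(f\,dg)=(\partial_\mu f)\,dg+f\,d(\partial_\mu g)$ makes $\Omega$ a left module over the ring $\mathcal D=\mathbb F[\partial_t,\partial_x,\partial_y]$ of differential operators (Johnson, 1969). It is generated by the $d\psi_j$. Applying $d$ to $E_j=0$ gives

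$$R_j\,d\psi_j+a_jD_j\,d\psi_{j-1}+b_jD_j\,d\psi_{j+1}=0. \tag{S1}$$

The operator $R_j$ has no term of order zero. Its principal symbol $\sigma(R_j)$ is $|\xi|^2p_j$ if $\nu=0$, and $-\nu|\xi|^4$ if $\nu>0$.

Let $\mathcal M$ be a $\mathcal D$-module with finitely many generators $m_i$. Let $F_n\mathcal M$ be the span of the $\partial^\alpha m_i$ with $|\alpha|\le n$. Then $\operatorname{gr}\mathcal M=\bigoplus_n F_n\mathcal M/F_{n-1}\mathcal M$ is a module over $\mathbb F[\tau,\xi]$. An element of $F_n\mathcal M\setminus F_{n-1}\mathcal M$ has *order* $n$, and its class in $\operatorname{gr}\mathcal M$ is its *symbol*. The *characteristic variety* $\operatorname{Ch}\mathcal M\subset\mathbb F^3$ is the zero set of the annihilator of $\operatorname{gr}\mathcal M$.

We use two standard facts, valid over any filtered ring whose graded ring is commutative and Noetherian (Hotta et al., 2008, Appendix D.3). The variety does not depend on the generators. For every submodule $\mathcal M'\subset\mathcal M$,

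$$\operatorname{Ch}\mathcal M=\operatorname{Ch}\mathcal M'\cup\operatorname{Ch}(\mathcal M/\mathcal M'). \tag{S2}$$

The definition also gives, for nonzero operators $S_i$,

$$S_im_i\in F_{\operatorname{ord}S_i-1}\mathcal M\ \text{ for all }i\quad\Longrightarrow\quad\operatorname{Ch}\mathcal M\subset\Big\{\prod_i\sigma(S_i)=0\Big\}. \tag{S3}$$

Call $c\in\mathbb F$ *steady* if $\partial_tc=0$.

**Lemma S2.** *With respect to the generators $d\psi_j$,*

$$\operatorname{gr}\Omega=\bigoplus_{j=1}^N\mathbb F[\tau,\xi]/(\sigma(R_j)).$$

*Every steady $c\in\mathbb F$ satisfies $dc=0$. The steady elements of $K$ are those of $\mathbf k$.*

*Proof.* By (S1), the left side is a quotient of the right side. By Lemma S1, both have in degree $n$ a dimension equal to the number of free derivatives of order $n$. They are therefore equal.

Since $\tau$ is coprime to every $\sigma(R_j)$, multiplication by $\tau$ is injective on $\operatorname{gr}\Omega$. Hence $\partial_t$ is injective on $\Omega$, and $\partial_tc=0$ implies $dc=0$. A rational function of the free derivatives with $dc=0$ lies in $\mathbf k$. ∎

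### S1.3 Recovering the other targets from the currents

Put $w_j=\nabla\psi_j$ and $g_j=\nabla(\beta y+h_j)$, and let $w$ denote the list of all components of the $w_j$. Then

$$z_j:=\nabla q_j=\Delta w_j+a_j(w_{j-1}-w_j)+b_j(w_{j+1}-w_j)+g_j. \tag{S4}$$

For $\gamma=(\gamma_1,\gamma_2)$, define $(\mathcal L_j\gamma)_\mu=D_j\gamma_\mu+(\partial_\mu u_j)\cdot\gamma$. The gradient of (2.2) is

$$\mathcal L_jz_j+r_j\Delta w_j-\nu\Delta^2w_j=\nabla s_j. \tag{S5}$$

We use the Wronskian criterion: elements of a differential field are linearly dependent over its steady elements exactly when their Wronskian in $t$ vanishes (Kaplansky, 1957, Theorem 3.7). Byrne et al. (2024) use it similarly.

**Lemma S3.** *All targets are real rational functions of $w$ and its derivatives. If $\nu=0$, derivatives of order at most 11 suffice, for the targets and also for $g_j$ and $\nabla g_j$.*

*Proof.* The first component of (S5) reads

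$$\partial_xD_j\Delta\psi_j-\nu\partial_x\Delta^2\psi_j+\sum_{i=1}^7\theta_if_i=\partial_xs_j .$$

Here $\theta=(a_j,b_j,r_j,g_j,\partial_xg_j)$ has seven steady entries, and

$$(f_1,\dots,f_7)=\big(\partial_xD_j(\psi_{j-1}-\psi_j),\ \partial_xD_j(\psi_{j+1}-\psi_j),\ \partial_x\Delta\psi_j,\ \partial_xu_j,\ u_j\big).$$

Suppose $\sum_i c_i\partial_tf_i=0$ with steady $c_i$. Lemma S2 gives $\sum_i c_i\,df_i=0$. The terms that contain a time derivative are

$$c_1\partial_t\partial_x(d\psi_{j-1}-d\psi_j)+c_2\partial_t\partial_x(d\psi_{j+1}-d\psi_j).$$

They force $c_1=c_2=0$, because $N\ge2$. The remaining $df_i$ involve disjoint sets of basis vectors, so all $c_i$ vanish.

The matrix $(\partial_t^nf_i)_{1\le n,i\le7}$ is therefore invertible. Apply $\partial_t,\dots,\partial_t^7$ to the equation and solve for $\theta$. For $\nu=0$, this uses derivatives of $w$ of order at most 10. One more derivative gives $\nabla g_j$, and (S5) then gives $\nabla s_j$. Finally, $g_1=(0,\beta)$ and $\nabla h=g_N-g_1$. ∎

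## S2 Proof of Theorem 2

In this section $\nu=0$.

**Lemma S4.** *For every nonzero real constant-coefficient operator $\Lambda$, the variety $\operatorname{Ch}(\mathcal D\,\Lambda d\psi_1)$ contains all the planes $\{p_j=0\}$.*

*Proof.* Let $\mathcal N=\Omega/\mathcal D\Lambda d\psi_1$. Let $\mathcal N_i$ be the submodule generated by the classes of $d\psi_1,\dots,d\psi_i$. Fix $j$.

The generator of $\mathcal N_1$ is killed by $\Lambda$. By (S1) and $b_i\ne0$, the generator of $\mathcal N_{i+1}/\mathcal N_i$ is killed by $D_i$. We use this for $i<j$. To $\mathcal N/\mathcal N_j$ we apply (S3) with the operators $R_i$, $i>j$. By (S2),

$$\operatorname{Ch}\mathcal N\subset\Big\{\sigma(\Lambda)\,|\xi|^2\prod_{i\ne j}p_i=0\Big\}.$$

None of these factors is divisible by $p_j$. Indeed, the $u_i$ are distinct, while $\sigma(\Lambda)$ has real coefficients and $u_j\cdot\xi$ is transcendental over $\mathbb R$ for every real $\xi\ne0$. Thus the plane $\{p_j=0\}$ is not contained in $\operatorname{Ch}\mathcal N$. It is contained in $\operatorname{Ch}\Omega$ by Lemma S2. Since a plane is irreducible, (S2) proves the claim. ∎

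**Lemma S5.** *The components of $w$ are algebraic over $L_m$, where $m=9N+2\ell+6$.*

*Proof.* Put $n=m+\ell$. By Lemma S1, the $\binom{m+3}3$ derivatives $\partial^\alpha\eta$ with $|\alpha|\le m$ are polynomials in

- $N\{\binom{n+3}3-\binom n3\}=N(3n^2+3n+2)/2$ free derivatives,
- at most $3N+1$ unknown constants, and
- at most $n(n+1)$ derivatives of $h$ and $s$.

The numbers $9N+6$, $n$ and $n+1$ have mean $m+1/3$. By the AM–GM inequality, six times the total number of variables is at most

$$(9N+6)n(n+1)+24N+6\le(m+\tfrac13)^3+24N+6<(m+1)(m+2)(m+3).$$

The derivatives of $\eta$ therefore satisfy a nonzero real polynomial relation $G[\eta]=0$.

Choose $G$ of least degree. Then some partial derivative $G_\alpha[\eta]$ is nonzero in $K$. Applying $d$ to the relation shows that the nonzero operator $S=\sum_\alpha G_\alpha[\eta]\partial^\alpha$ kills $d\eta$. By (S3) and Lemma S4, every $p_j$ divides $\sigma(S)\in L_m[\tau,\xi]$.

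Choose two linearly independent real vectors $\xi$ for which $\sigma(S)(\cdot,\xi)$ is a nonzero polynomial. For each of them $-u_j\cdot\xi$ is a root, and so is algebraic over $L_m$. ∎

**Proof of part (a).** Put $k=m+\ell+12=9N+3\ell+18$. Let $\iota:L_k(w)\to\mathbb F$ be a field embedding that fixes $L_k$, and denote images under $\iota$ by primes. We show that $w'=w$.

*Step 1: the conjugate is a solution.* Let $m\le i<k$ and $f\in L_i(w)$. Let $H$ be the minimal polynomial of $f$ over $L_i$, and $\dot H$ its derivative. Then

$$\partial_\mu f=-H^{\mu}(f)/\dot H(f),$$

where $H^\mu$ is obtained by applying $\partial_\mu$ to the coefficients of $H$. These new coefficients lie in $L_{i+1}\subset L_k$. Hence $\partial_\mu f\in L_{i+1}(w)$. The same formula holds for the root $\iota f$ of $H$, so $\iota\partial_\mu f=\partial_\mu\iota f$.

It follows that $\iota$ commutes with derivatives of $w$ up to order $\ell+12$. By Lemma S3, the coefficients $a_j,b_j,r_j,g_j,\nabla g_j,\nabla s_j$ lie in $L_{m+11}(w)$. Their images are therefore defined and steady. Thus $w'$ satisfies (S4)–(S5) with the primed coefficients, and $\Lambda w_1'=\nabla\eta$.

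*Step 2: the conjugate permutes the layers.* Let $\mathcal M'\subset\Omega$ be generated by the components of $dw'$. The primed coefficients have zero differential by Lemma S2. Applying $d$ to the primed equation (S5) expresses $D_i'\Delta\,dw_i'$ through derivatives of the generators of order at most two. By (S3),

$$\operatorname{Ch}\mathcal M'\subset\Big\{|\xi|^2\prod_i(\tau+u_i'\cdot\xi)=0\Big\}.$$

On the other hand, $\mathcal M'$ contains $d(\partial_x\eta)=\partial_x\Lambda\,d\psi_1$. Lemma S4, applied to $\partial_x\Lambda$, and (S2) show that every plane $\{p_j=0\}$ lies in $\operatorname{Ch}\mathcal M'$. So each $u_j$ equals some $u_i'$. Since the $u_j$ are distinct, $w_j'=w_{\pi(j)}$ for a permutation $\pi$.

*Step 3: the permutation is the identity.* We have $\partial_x\Lambda(d\psi_{\pi(1)}-d\psi_1)=0$. Since $p_1$ does not divide $\xi_1\sigma(\Lambda)$, Lemma S2 forces $\pi(1)=1$.

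Suppose $\pi(i)=i$ for all $i\le j$, where $j<N$. Subtract the first component of (S5) in layer $j$ from its primed version. The terms with a time derivative that remain are

$$\partial_t\partial_x(\psi_{j-1}-\psi_j)\,(a_j'-a_j)+\partial_t\partial_x(\psi_{\pi(j+1)}-\psi_j)\,b_j'-\partial_t\partial_x(\psi_{j+1}-\psi_j)\,b_j .$$

All other terms are polynomials in spatial derivatives with steady coefficients. Apply $d$. If $\pi(j+1)\ne j+1$, the basis vector $d(\partial_t\partial_x\psi_{j+1})$ has coefficient $-b_j\ne0$, a contradiction. By induction $\pi$ is the identity.

The finite separable extension $L_k(w)/L_k$ thus has only one embedding in $\mathbb F$, so it is trivial. All targets lie in $L_{m+11}(w)\subset L_k$. ∎

**Proof of part (b).** Give $\partial^\alpha\psi_i$ the weight $|\alpha|+2(i-1)$. No derivative in $\partial^\alpha E_i$ has greater weight than the leading one, $\partial^\alpha\partial_t\partial_y^2\psi_i$. The reduction in Lemma S1 therefore never increases the weight.

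Hence $L_{2j-2}$ lies in the field generated over $\mathbf k$ by the free derivatives of weight at most $2j-2$. The components of $w_j$ are free derivatives of weight $2j-1$, so they are not in $L_{2j-2}$. By Lemma S9, an identity (3.1) valid for all solutions holds in $\mathcal A$. With nontrivial $P$ it gives $f\in L_k$, so $k\ge2j-1$. ∎

## S3 Proof of Theorem 1

The case $\nu=0$ is contained in Theorem 2, so let $\nu>0$. By Lemma S2,

$$\operatorname{gr}\Omega=\mathcal G[\tau],\qquad\mathcal G=\big(\mathbb F[\xi]/(|\xi|^4)\big)^N,\qquad\operatorname{Ch}\Omega=\{|\xi|^2=0\}.$$

The order of a vector in $\Omega^n$ is the largest order of its entries, and its symbol is its class in that degree. Call the vector *spatial* if it is zero or its symbol does not involve $\tau$. A vector built from $x$- and $y$-derivatives of the $d\psi_i$ of order at most three is spatial.

### S3.1 Absence of constrained tracers

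**Lemma S6.** *Let $D=\partial_t+u\cdot\nabla$ with $u\in\mathbb F^2$. Let $v\in\Omega^n$ and let $C$ be an $n\times n$ matrix over $\mathbb F$. If $Dv+Cv$ is spatial, then $v=0$.*

*Proof.* If $v\ne0$, the symbol of $Dv+Cv$ is $\tau+u\cdot\xi$ times that of $v$. This is nonzero and has positive degree in $\tau$. ∎

**Lemma S7.** *Let $\varphi$ belong to a quotient module of $\Omega$. If $D_j\varphi=0$, then $\partial_t\varphi=\partial_x\varphi=\partial_y\varphi=0$.*

*Proof.* Drop the index $j$. Let $\mathcal S=\mathbb F[\partial_x,\partial_y]$ and $I=\{S\in\mathcal S:S\varphi=0\}$. Since $D\varphi=0$, the module $\mathcal N=\mathcal D\varphi$ equals $\mathcal S\varphi\cong\mathcal S/I$.

If $I=0$, then $\mathcal N\cong\mathcal D/\mathcal DD$, whose characteristic variety is the plane $\{p_j=0\}$. This contradicts (S2), because $\mathcal N$ is a subquotient of $\Omega$. So the homogeneous ideal $\operatorname{gr}I\subset\mathbb F[\xi]$ of principal symbols is nonzero.

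*Step 1: $\mathcal N$ has finite dimension over $\mathbb F$.* If $S\in I$, then the commutator $[D,S]$ lies in $I$ and has order at most that of $S$. Hence $\operatorname{gr}I$ is stable under the derivation $\mathcal H$ of $\mathbb F[\xi]$ defined by

$$\mathcal Hf=Df\quad(f\in\mathbb F),\qquad\mathcal H\xi_\mu=-(\partial_\mu u)\cdot\xi .$$

Suppose the elements of $\operatorname{gr}I$ have a common linear factor $l$. Applying $\mathcal H$ to an element in which $l$ has least multiplicity shows that $l$ divides $\mathcal Hl$.

If $l=\xi_1$, this gives $\psi_{xx}=0$, which is false in $K$. Otherwise we may take $l=\xi_2-\lambda\xi_1$ with $\lambda\in\mathbb F$. Evaluating $\mathcal Hl$ at $\xi=(1,\lambda)$ gives

$$D\lambda=\psi_{yy}-2\lambda\psi_{xy}+\lambda^2\psi_{xx}.$$

Applying $d$ yields

$$(D+2\psi_{xy}-2\lambda\psi_{xx})\,d\lambda=(\partial_y^2-2\lambda\partial_x\partial_y+\lambda^2\partial_x^2)\,d\psi-du\cdot\nabla\lambda .$$

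The right side is spatial and nonzero, which contradicts Lemma S6.

A nonzero homogeneous ideal of $\mathbb F[\xi_1,\xi_2]$ with no common linear factor has no zero other than the origin. It therefore has finite codimension, and $\dim\mathcal N<\infty$.

*Step 2: $d$ extends to $\mathcal N$.* Let the derivations act on $\Omega\otimes_{\mathbb F}\mathcal N$ by the Leibniz rule. Consider additive maps $\delta:\mathcal N\to\Omega\otimes\mathcal N$ with

$$\delta(f\chi)=df\otimes\chi+f\,\delta\chi\qquad(f\in\mathbb F,\ \chi\in\mathcal N).$$

Such maps exist, since we may declare $\delta$ to vanish on a basis. We claim that one of them commutes with all $\partial_\mu$.

The commutators $C_\mu=[\partial_\mu,\delta]$ are $\mathbb F$-linear, so they are finite matrices with entries in $\Omega$. The Jacobi identity gives $[\partial_0,C_\mu]=[\partial_\mu,C_0]$. On symbols of such matrices, $[\partial_\mu,\cdot]$ acts as multiplication by the symbol of $\partial_\mu$.

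Suppose the $C_\mu$ are not all zero. Let $n$ be their largest order, and let $c_\mu$ be their classes in degree $n$. Then

$$\tau c_1=\xi_1c_0,\qquad\tau c_2=\xi_2c_0 .$$

Multiplication by $\xi_1$ is injective on $\mathcal G$. Setting $\tau=0$ in the first relation therefore shows that $c_0=\tau b$ for some $b$ of degree $n-1$. It follows that $c_1=\xi_1b$ and $c_2=\xi_2b$. In particular $n\ge1$.

Lift $b$ to a linear map $B$ of order $n-1$. Replacing $\delta$ by $\delta-B$ lowers the largest order of the commutators. After finitely many such steps they all vanish, which proves the claim.

*Step 3.* For this $\delta$,

$$0=\delta(D\varphi)=D\,\delta\varphi-d\psi_y\otimes\partial_x\varphi+d\psi_x\otimes\partial_y\varphi .$$

In a basis of $\mathcal N$, the first term has the form $Dv+Cv$, and the remaining terms are spatial. Lemma S6 gives $\delta\varphi=0$. Since $d\psi_x$ and $d\psi_y$ are linearly independent, $\partial_x\varphi=\partial_y\varphi=0$. Then $D\varphi=0$ gives $\partial_t\varphi=0$. ∎

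**Lemma S8.** *The components of $w$ are algebraic over the compositum $\mathbf kL$.*

*Proof.* Let $\varphi_j$ be the class of $d\psi_j$ in $\Omega/\mathcal D\,d\eta$, so that $\varphi_1=0$. Suppose all first derivatives of $\varphi_1,\dots,\varphi_j$ vanish, where $j<N$. Since $R_j$ has no term of order zero, (S1) gives $D_j\varphi_{j+1}=0$. By Lemma S7, all first derivatives of $\varphi_{j+1}$ vanish.

By induction, the components of $dw$ lie in the span of the $d(\partial^\alpha\eta)$. The Jacobian criterion completes the proof. ∎

### S3.2 Uniqueness with unknown coefficients

By Lemma S3, it remains to show that the components of $w$ lie in $L$. Suppose one of them, $f$, does not.

*Step 1: a competing solution.* The differential ring $K\otimes_LK$ is reduced because the characteristic is zero, and $f\otimes1-1\otimes f\ne0$. Every radical differential ideal is an intersection of prime differential ideals (Kaplansky, 1957, Theorem 2.1). So some prime differential ideal omits this element.

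The fraction field of the quotient is a differential field $E\supset K$. It carries a second differential embedding $\iota:K\to E$ that fixes $L$ and moves $f$. Denote images under $\iota$ by primes. Then $w'$ satisfies (S4)–(S5) with primed coefficients and the same $\nu$. Also $w_1'=w_1$ and $w'\ne w$.

The field $\tilde{\mathbf k}=\mathbf k\,\iota(\mathbf k)$ consists of steady elements. Distinct monomials in the free derivatives are linearly independent over $\mathbf k$. By Lemma S2 and the Wronskian criterion, they remain so over $\tilde{\mathbf k}$. The free derivatives are thus algebraically independent over $\tilde{\mathbf k}$.

By Lemma S8, $w'$ is algebraic over $\iota(\mathbf k)L\subset\tilde{\mathbf k}K$. We now replace $\mathbf k$ by $\tilde{\mathbf k}$ and $K$ by $\tilde{\mathbf k}K$, and redefine $\mathbb F$ and $\Omega$ accordingly. Lemmas S2 and S6 keep their proofs. Both solutions now lie in $\mathbb F$, and all their coefficients have zero differential.

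Assume $w_i'=w_i$ for all $i\le j$, where $j<N$. We prove that $w_{j+1}'=w_{j+1}$.

*Step 2: the equation of layer $j$.* By (S5), the difference $\gamma=z_j'-z_j$ satisfies

$$\mathcal L_j\gamma+(r_j'-r_j)\Delta w_j=\nabla s_j'-\nabla s_j .$$

Applying $d$ gives, for $\mu=1,2$,

$$D_j\,d\gamma_\mu+(\partial_\mu u_j)\cdot d\gamma=-(r_j'-r_j)\,\partial_\mu\Delta\,d\psi_j-\gamma\cdot\partial_\mu du_j-du_j\cdot\nabla\gamma_\mu .$$

The right side is spatial, so it vanishes by Lemma S6. Its terms of order three give $r_j'=r_j$, and its terms of order two then give $\gamma=0$. By (S4),

$$w_{j+1}'=\sum_{i=\max(1,j-1)}^{j+1}c_iw_i+g,$$

where the $c_i$ are constants, $c_{j+1}=b_j/b_j'\ne0$, and $g$ is steady.

*Step 3: the equation of layer $j+1$.* Write $u',D',\mathcal L',r'$ for the primed objects of layer $j+1$. Put $\tilde\gamma=z_{j+1}'-\sum_i c_iz_i$. From the primed equation (S5) of layer $j+1$, subtract $c_i$ times the unprimed equation of each layer $i$. The viscous terms cancel up to a steady term, so

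$$\mathcal L'\tilde\gamma+\sum_ic_i(\mathcal L'-\mathcal L_i)z_i+\sum_ic_i(r'-r_i)\Delta w_i\quad\text{is steady}.$$

The operators $\mathcal L'-\mathcal L_i$ contain no time derivative, and $du'=\sum_i c_i\,du_i$. Applying $d$ therefore gives

$$D'd\tilde\gamma_\mu+(\partial_\mu u')\cdot d\tilde\gamma=-\sum_ic_i\{(u'-u_i)\cdot\nabla\}\,\partial_\mu\Delta\,d\psi_i+X_\mu .$$

Here $X_\mu$ is built from $x$- and $y$-derivatives of the $d\psi_i$ of order at most three.

The class of the right side in degree four does not involve $\tau$. Its component in layer $j+1$ is

$$-c_{j+1}\{(u'-u_{j+1})\cdot\xi\}\,\xi_\mu|\xi|^2\pmod{|\xi|^4}.$$

If $u'\ne u_{j+1}$, this is nonzero, because $\xi_\mu$ is not a factor of $|\xi|^2$. The right side would then be spatial and nonzero, contrary to Lemma S6. Hence $w_{j+1}'=w_{j+1}$.

Induction gives $w'=w$. This contradiction proves Theorem 1. ∎

## S4 Proof of Theorem 3(a) and (b)

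Define the matrix $A$ by $(A\psi)_j=a_j(\psi_{j-1}-\psi_j)+b_j(\psi_{j+1}-\psi_j)$. By diagonal dominance in each Fourier mode, $\Delta+A$ is invertible on smooth mean-zero periodic functions. Equation (2.2) therefore expresses $\partial_t\psi$ as a continuous linear-plus-quadratic function of $(\psi,h,s)$.

Fix the constants and a point $\mathbf x\in\mathbb T^2$. By iteration, evaluating an element of $\mathcal A$ at $(0,\mathbf x)$ gives a continuous polynomial on $\mathcal X$. It is jointly continuous in the state and $\mathbf x$. Its degree is bounded independently of $\mathbf x$ and of the constants.

The next lemma uses only Lemma S1. It says that periodicity imposes no extra local relation.

**Lemma S9.** *Let $P\in\mathcal A$ be nonzero. Outside a proper algebraic set of values of the unknown constants, and for every $\mathbf x$, the polynomial $P(0,\mathbf x)$ on $\mathcal X$ is nonzero.*

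*Proof.* Write $P$ in $\mathfrak r[\mathcal T]$. Exclude the values of the constants for which it becomes the zero polynomial. It suffices to show that any finite list of elements of $\mathcal T$ and derivatives of the unknown fields, evaluated at $(0,\mathbf x)$, defines a map on $\mathcal X$ with surjective derivative at zero. Its image then contains an open set.

Finitely many derivatives of the fields at $\mathbf x$ can be prescribed freely. So we need only prove surjectivity onto the elements of $\mathcal T$ when $h=s=0$.

The linearization of (2.2) at rest has the matrix symbol

$$W(\tau,\xi)=\tau(|\xi|^2+A)+Z(\xi),\qquad Z(\xi)=\operatorname{diag}\big(\beta\xi_1+r_j|\xi|^2-\nu|\xi|^4\big).$$

Put $U(\xi)=-(|\xi|^2+A)^{-1}Z(\xi)$. For $\xi\in\mathrm i\mathbb Z^2\setminus\{0\}$ and $v\in\mathbb C^N$, the function $e^{\xi\cdot\mathbf x}e^{tU(\xi)}v$ is a periodic solution of the linearized system.

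Suppose surjectivity fails. Then there is a nonzero row of polynomials $c(\tau,\xi)=\sum_n c_n(\xi)\tau^n$, with no monomial divisible by $\tau\xi_2^2$, such that $c(\partial)$ annihilates all these solutions at $(0,\mathbf x)$. Thus $\sum_n c_n(\xi)U(\xi)^n=0$ on $\mathrm i\mathbb Z^2\setminus\{0\}$, and hence identically. Therefore

$$c=\sum_nc_n(\tau^n-U^n)=eW,$$

where $e$ is a row of rational functions whose denominators divide a power of $\det(|\xi|^2+A)$. Since $e=cW^{-1}$, the denominators also divide $\det W$.

These two determinants are coprime. A common irreducible factor would be independent of $\tau$ and would define a complex curve on which $|\xi|^2$ is constant and $\det Z=0$. As $\beta\ne0$, the coordinate $\xi_1$ would take only finitely many values on that curve. So would $\xi_2$, which is impossible. Hence $e$ is a nonzero row of polynomials.

In the lexicographic order with priority $\tau,\xi_2,\xi_1$, the matrix $W$ is $\tau\xi_2^2$ times the identity plus smaller monomials. The largest monomial in $eW$ is therefore divisible by $\tau\xi_2^2$. This contradicts the choice of $c$. ∎

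We now use the inequality of Carbery and Wright (2001, Theorem 8). If $V\ne0$ is a polynomial of degree at most $d_0$ in a finite-dimensional Gaussian vector, then

$$\Pr(|V|\le\rho)\le Cd_0\{\rho/(\mathbb EV^2)^{1/2}\}^{1/d_0}\qquad(\rho>0),$$

where $C$ is an absolute constant.

Let $d_0\ge1$ bound the degree of $P(0,\mathbf x)$. By Lemma S9 and full support, $\mathbb E_\Pi P(0,\mathbf x)^2>0$ for every $\mathbf x$. By Fatou's lemma this function of $\mathbf x$ is lower semicontinuous, so it has a positive lower bound on $\mathbb T^2$.

Apply the inequality to the Fourier truncations of the state, which converge in $\mathcal X$. Fatou's lemma then gives

$$\Pi\big(|P(0,\mathbf x)|<\rho\big)\le C'\rho^{1/d_0}$$

uniformly in $\mathbf x$. With $\kappa=1/(2d_0)$, the expectation $\mathbb E_\Pi|P(0,\mathbf x)|^{-\kappa}$ is therefore bounded in $\mathbf x$. Fubini's theorem proves part (a).

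In particular, $P(0,\cdot)\ne0$ on a dense subset of $\mathcal O$. By (3.1), the targets of two solutions with the same $\eta$ agree on that subset. By continuity they agree on $\mathcal O$, which proves part (b). ∎

## S5 Proof of Theorem 3(c)

Fix a state that satisfies part (a). We may assume $\varepsilon<1/2$. Put $\rho_n=n^{-1/2+\varepsilon/2}$ and $k_0=k+\ell$.

*Step 1: smoothing.* Let $F=\psi_1+\zeta$ on $[0,T]\times\mathcal O$. Let $\{\phi_l\}$ be an orthonormal basis, for the uniform distribution on this box, of the polynomials of degree at most $J$ in each variable. Define

$$\hat F=\sum_l\Big\{\frac1n\sum_{i=1}^nY_i\phi_l(Z_i)\Big\}\phi_l .$$

Its mean is the orthogonal projection $F_J$ of $F$, and $\mathbb E\|\hat F-F_J\|_{L^2}^2\le CJ^3/n$.

The Markov and Nikolskii inequalities give $\|v\|_{C^{k_0}}\le CJ^{2k_0+3}\|v\|_{L^2}$ for these polynomials. Since $F$ is smooth, Jackson's theorem shows that $\|F-F_J\|_{L^2}$ decays faster than any power of $J$. Summing over dyadic degrees gives the same for $\|F-F_J\|_{C^{k_0}}$. With $J=\lceil n^{\varepsilon/(4k_0+9)}\rceil$, we obtain

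$$\|\hat F-F\|_{C^{k_0}}=O_p(\rho_n).$$

Set $\hat P=P[\Lambda\hat F]$ and $\hat Q_f=Q_f[\Lambda\hat F]$ at $t=0$. Since $\Lambda F=\eta$, both have uniform error $O_p(\rho_n)$ on $\mathcal O$.

*Step 2: regularized division.* Enumerate the polynomials in $(x,y)$ with rational coefficients. Let $\hat f_n$ be the first one for which (4.2) is within $\rho_n$ of its infimum. This choice is measurable.

These polynomials are dense in $C^M(\mathcal O)$, and (4.2) is $O_p(\rho_n)$ at $v=f$ by (3.1). Consequently

$$\|\hat f_n\|_{C^M}=O_p(1),\qquad\|P(\hat f_n-f)\|_{L^\infty}=O_p(\rho_n).$$

By part (a),

$$\|\hat f_n-f\|_{L^\kappa}\le\|P(\hat f_n-f)\|_{L^\infty}\Big(\int_{\mathcal O}|P|^{-\kappa}\Big)^{1/\kappa}=O_p(\rho_n).$$

*Step 3: interpolation.* For $v\in C^M(\mathcal O)$ and all small $\lambda>0$,

$$\|v\|_{L^\infty}\le C\big(\lambda^{-2/\kappa}\|v\|_{L^\kappa}+\lambda^M\|v\|_{C^M}\big).$$

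To see this, approximate $v$ on a subsquare of side $\lambda$ by its Taylor polynomial of degree $M-1$. Then rescale to the unit square and use the equivalence of the $L^\infty$ norm and the $L^\kappa$ quasi-norm on that finite-dimensional space.

Take $v=\hat f_n-f$ and $\lambda=\rho_n^{1/(M+2/\kappa)}$. This gives

$$\|\hat f_n-f\|_{L^\infty}=O_p\big(\rho_n^{M/(M+2/\kappa)}\big).$$

For $M$ large enough, depending only on $\varepsilon$ and $\kappa$, the right side is $O_p(n^{-1/2+\varepsilon})$. ∎
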